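\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{times,url,bm}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\fro}[1]{\left\lVert #1\right\rVert_{\mathrm F}}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\Prob}{\mathop{\mathbb P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ucal}{\mathcal{U}}
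\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bzero}{\boldsymbol{0}}

\title{Every Layer Can Be Learned:\\ An Exponential Depth Hierarchy for ReLU Networks Trained by SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that stochastic gradient descent (SGD) can gain an exponential
advantage from one extra ReLU layer, at every depth. For each fixed $k\geq2$
we give a family of binary classification problems on $\R^d$ with two
properties. First, a depth-$(k+1)$ ReLU network of width $\Ocal(d)$ with
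identity skip connections reaches zero classification error after polynomially
many steps of online SGD. All layers are trained together with one constant
step size, from zero or from standard random initialization. Second, a
depth-$k$ ReLU network with arbitrary weights needs width $2^{\Omega(d)}$ to
beat random guessing by even $2^{-\Omega(d)}$. As far as we know, this is the
first exponential separation with a training guarantee between two fixed ReLU
depths of which the smaller is at least $3$. For networks with skip
connections, it refutes at every depth the conjecture of Malach and
Shalev-Shwartz that gradient methods learn only what shallower networks can
weakly approximate.

The data in this result have exponential dynamic range, as in Safran's recent
hierarchy for expressive power. We also give a version for a $2$-Lipschitz
target and uniform inputs on the hypercube. There, polynomially many SGD steps
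reach an exponentially small error that no depth-$k$ network of subexponential
width attains.
\end{abstract}

\section{Introduction}

Depth separations are meant to explain why deep networks outperform shallow
ones. The classical results separate depth $3$ from depth $2$
\cite{eldan-shamir,daniely}, or growing depth from much smaller depth
\cite{telgarsky}. Safran \cite{safran-hierarchy} recently separated every pair
of adjacent depths: for each $k\geq2$, some small ReLU network of depth $k+1$
cannot be approximated at depth $k$ without exponential width. These theorems
show that a good deep network exists. Networks in practice are found by
gradient descent, so the explanation is incomplete unless training can find
one.

There are reasons to doubt that it can. The hard distribution in
\cite{safran-hierarchy} consists of tiny nested copies of one pattern, and its
target varies only at the finest scale. Malach and Shalev-Shwartz
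\cite{malach-shalev} studied fractal distributions of a similar kind and showed
that gradient methods are likely to fail when the information lies in the fine
details. They conjectured that, in general, a deep network can be trained
successfully only on distributions that shallower networks already approximate
to some extent. Positive results have been correspondingly scarce. Training
guarantees are known for separations from one hidden layer
\cite{safran-lee,ren-zhou-ge,nichani}, and for a separation of logarithmic from
constant depth \cite{ren-wang-lee}. We are aware of none that separates two
fixed ReLU depths beyond the first pair.

We show that the whole hierarchy is within reach of ordinary SGD.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For every fixed $k\geq2$ there is a family of binary classification problems
that a depth-$(k+1)$ ReLU network of linear width learns perfectly in
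polynomially many SGD steps. On each of them, every depth-$k$ ReLU network of
subexponential width, whatever its weights, is exponentially close to random
guessing.
\end{theorem}

The algorithm is backpropagation on the squared loss, with one fresh example
per step and a constant step size. It uses no layerwise schedule, auxiliary
labels, projection or regularization. The family is indexed by a teacher
network with $\Theta(d^2)$ unknown weights, and neither the initialization nor
the step size depends on the teacher. SGD recovers every layer of the teacher
at a linear rate. It does so even from the zero initialization, where the
student computes a linear function.

Like the distribution in \cite{safran-hierarchy}, ours has exponential radius.
For $k\geq4$, a constant-error separation under a regular distribution of
polynomial radius would imply new threshold-circuit lower bounds
\cite{vardi-shamir}, with or without a training guarantee. Our point is that
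the exponential scale does not prevent efficient learning. It forces a
shallower network to have width polynomial in the radius, whereas the number of
SGD steps grows only with the logarithm of the radius.

The scale can also be moved from the distribution into the accuracy. The inputs
can then be taken uniform, and in particular independent of the teacher.

\begin{theorem}[Informal version of Theorem~\ref{thm:uniform}]
For every fixed $k\geq2$ there is a family of $2$-Lipschitz targets on which
SGD at depth $k+1$, with uniform inputs from $[-1,1]^d$, reaches error
$\epsilon$ in $\operatorname{poly}(d)\log(2/\epsilon)$ steps. Every depth-$k$
network of subexponential width has error at least $2^{-\Ocal(d^2)}$ on each of
them.
\end{theorem}

Section~\ref{sec:prelim} defines the model and the algorithm.
Sections~\ref{sec:main} and~\ref{sec:uniform} state the two theorems and
explain their proofs, and Section~\ref{sec:conclusions} lists open problems.
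Complete proofs are in the appendices.

\begin{remark}[Scope]
Each layer of our student receives one block of the input through an identity
skip connection. These connections have no trainable parameters, and the
teacher has the same ones. We make no claim about training a plain fully
connected network. The lower bounds, in contrast, apply to all depth-$k$ ReLU
networks. As usual, SGD is analyzed in exact real arithmetic.
\end{remark}

\subsection{Related work}

\paragraph{Separations in expressive power.}
The closest result is the hierarchy of Safran \cite{safran-hierarchy}. Its
target has width $\Ocal(d^4)$, its distribution has radius $2^{\Theta(kd^3)}$,
and depth-$k$ networks of width $2^d/(2d(k-1))$ have squared error at least
$1/24$. It comes with no learning algorithm. We need a different construction,
in which the weights of the target are free parameters and the data reveal them
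to gradient descent. For fixed $k$, our target has linear width, the radius is
$2^{\Ocal(d)}$, and shallower networks cannot noticeably improve on the
constant predictor. On the other hand, the width bound in
\cite{safran-hierarchy} has a better exponent, and the target there is bounded
on all of $\R^d$, while ours is bounded on the support of the data.

\paragraph{Separations with a training guarantee.}
Safran and Lee \cite{safran-lee} proved that gradient descent learns ball
indicators using two nonlinear layers, the first of which is frozen, in a
setting where one hidden layer fails. Ren, Zhou and Ge \cite{ren-zhou-ge}
obtained a separation of depth $3$ from depth $2$ by a mean-field analysis.
Nichani, Damian and Lee \cite{nichani} obtained one by layerwise training. Ren,
Wang and Lee \cite{ren-wang-lee} gave an algorithmic separation between
logarithmic and constant depth. Allen-Zhu and Li \cite{allen-zhu-li} showed
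that a variant of SGD learns deep networks with quadratic activations and skip
connections, with lower bounds against kernel methods and two-layer polynomial
networks. None of these works gives a hierarchy of adjacent ReLU depths.

\paragraph{Limits on learning deep targets.}
Malach, Yehudai, Shalev-Shwartz and Shamir \cite{malach-et-al} proved a form of
the conjecture of \cite{malach-shalev} under boundedness and Lipschitz
assumptions. Our problems lie outside those assumptions. Abbe and Sandon
\cite{abbe-sandon} showed that SGD can emulate any efficient learning
algorithm, using a large network and an initialization built for that purpose.
Their emulation does not preserve the depth of the target, so it does not
separate adjacent depths.

\paragraph{Origins of the techniques.}
Our lower bound restricts the input until the first layer of the competing
network is affine, and then repeats. This idea comes from
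\cite{srv,safran-max}, and its use at a sequence of widely separated scales is
due to \cite{safran-hierarchy}. We replace the nested copies of that paper by
random restrictions of the teacher's neurons, in the spirit of
\cite{hastad}. We replace general position by a weak form of Kashin's splitting
property \cite{kashin}. In the upper bound, the use of an identity connection
to obtain one-point convexity goes back to the two-layer analysis of Li and
Yuan \cite{li-yuan}. Geometrically graded contributions of the layers also
appear in \cite{allen-zhu-li}. The new difficulty is that the lower bound needs
most neurons to sit extremely close to their kinks, where the usual
linearization of a ReLU network is invalid.

\section{Preliminaries and Notation}
\label{sec:prelim}

\paragraph{Conventions.}
We write $[n]=\{1,\ldots,n\}$ and $\relu{u}=\max\{0,u\}$, applied entrywise to
vectors. Vectors are bold. The symbol $\norm{\cdot}$ stands for the Euclidean
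norm of a vector and the operator norm of a matrix. For a matrix or a tuple of
matrices, $\fro{\cdot}$ and $\ip{\cdot}{\cdot}$ are the Euclidean norm and
inner product of the list of entries. For a random vector,
$\Var(\bz)=\E\norm{\bz-\E\bz}^2$. The uniform distribution on a set $\Omega$ is
$\Ucal(\Omega)$. Throughout, $k\geq2$ is fixed, $n$ is sufficiently large in
terms of $k$, and
\[
  d\coloneqq kn+1.
\]
Constants in $\Ocal_k(\cdot)$ and $\Omega_k(\cdot)$ may depend on $k$.

\paragraph{Neural networks.}
A depth-$k$ ReLU network is a composition of $k$ affine maps with an entrywise
ReLU between consecutive maps. It has $k-1$ hidden layers, and its width is the
size of the largest one. Its weights and biases may be any real numbers.

\paragraph{The student.}
Split the input as $\bx=(\bx_1,\ldots,\bx_k,\bx_{k+1})$, where
$\bx_1,\ldots,\bx_k\in\R^n$ and the last block is a scalar. The parameters are
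$W=(W_1,\ldots,W_k)$, with $W_j\in\R^{n\times n}$ for $j<k$ and
$W_k\in\R^{1\times n}$. Define
\begin{equation}
  \label{eq:model}
  \bq_1=\bx_1,
  \qquad
  \bq_{j+1}=\bx_{j+1}+W_j\relu{\bq_j}\quad(j\in[k]),
  \qquad
  F_W(\bx)=\bq_{k+1}.
\end{equation}
This is an unrolled recurrent network with untied weights, or equivalently a
stack of additive coupling layers \cite{nice}. The function $F_W$ is a
depth-$(k+1)$ ReLU network of width at most $2d$, whose $j$th hidden layer
holds $\relu{\bq_j}$ and $\relu{\pm\bx_i}$ for $i>j$. It is positively
homogeneous in $\bx$.

\paragraph{Training.}
Given an input distribution $\Dcal$, a target $f$ and a step size $\eta$, SGD
draws independent samples $\bx^{(t)}\sim\Dcal$ and sets
\[
  W^{(t+1)}
  =W^{(t)}-\eta\bigl(F_{W^{(t)}}(\bx^{(t)})-f(\bx^{(t)})\bigr)\,
  \nabla_WF_{W^{(t)}}(\bx^{(t)}).
\]
The gradient is computed by backpropagation, with $\ind\{u>0\}$ as the
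derivative of $\relu{u}$.

\paragraph{Teachers.}
Let $\beta\coloneqq1/100$. A parameter tuple $A=(A_1,\ldots,A_k)$ is
\emph{admissible} if it satisfies the following two conditions.
\begin{enumerate}
  \item[(A1)] For $j<k$, we have $\norm{A_j}\leq3$ and every column of $A_j$
  has norm at least $1$. Every entry of $A_k$ has magnitude in $[1,3]$.
  \item[(A2)] For $j<k$ and every $\bc\in\R^n$, at least $\beta n$ entries of
  the vector $(\bc,A_j^\top\bc)\in\R^{2n}$ have magnitude at least
  $\norm{\bc}/n$.
\end{enumerate}
Convergence of SGD uses only (A1). By Lemma~\ref{lem:gaussian}, a teacher with
independent $\Ncal(0,2/n)$ hidden weights and $\pm1$ output weights is
admissible with probability $1-e^{-\Omega(n)}$.

\section{Adjacent-Depth Separation under SGD}
\label{sec:main}

We can now state the main result.

\begin{theorem}
\label{thm:main}
There is a universal constant $c>0$ with the following property. For every
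$k\geq2$ and all sufficiently large $n$ there is a step size $\eta=\eta(k,n)$
such that, for every admissible $A$ and every symmetric distribution $\Ycal$ on
$[-1,1]$, there is a distribution $\Dcal_A$ on $\R^d$ under which
$F_A(\bx)\sim\Ycal$ and the following hold.
\begin{enumerate}
  \item Run SGD on the target $F_A$ with inputs from $\Dcal_A$, starting at any
  $W^{(0)}$ with $\fro{W^{(0)}}\leq d$. With probability at least $1-4^{-d}$,
  for all $\epsilon\in(0,1)$ and all $t\geq d^{12k}\log(2/\epsilon)$,
  \[
    \sup_{\bx\in\operatorname{supp}\Dcal_A}
    \bigl|F_{W^{(t)}}(\bx)-F_A(\bx)\bigr|\leq\epsilon.
  \]
  \item Every depth-$k$ ReLU network $N$ of width at most $e^{cn/k}$ satisfies
  \begin{align*}
    \E_{\bx\sim\Dcal_A}\left[(N(\bx)-F_A(\bx))^2\right]
    &\geq\bigl(1-e^{-cn/k}\bigr)\E_{\bx\sim\Dcal_A}\left[F_A(\bx)^2\right],\\
    \Prob_{\bx\sim\Dcal_A}\left[N(\bx)F_A(\bx)>0\right]
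    &\leq\frac12+e^{-cn/k}.
  \end{align*}
\end{enumerate}
The support of $\Dcal_A$ lies in a ball of radius $2^{\Ocal_k(d)}$.
\end{theorem}

When $\Ycal$ is uniform on $\{-1,1\}$, the labels are binary, and taking
$\epsilon=1/2$ shows that SGD classifies every point of the support correctly.
When $\Ycal=\Ucal([-1,1])$, the distribution $\Dcal_A$ is absolutely
continuous. The condition on $W^{(0)}$ holds for the zero initialization. It
also holds with overwhelming probability for the standard $\Ncal(0,2/n)$
initialization \cite{he}.

No layer can be left untrained. In the region visited by SGD,
Lemma~\ref{lem:coercive} shows that squared error at most $1$ forces each $W_j$
to be within $e^{-\Omega(n)}$ of $A_j$. The exponent $12k$ is the price of
using one step size for all layers. With a separate step size per layer and a
projection step, $\Ocal_k(d^3)$ samples suffice for constant error
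(Remark~\ref{rem:fast}).

\paragraph{Relation to the conjecture of Malach and Shalev-Shwartz.}
Theorem~\ref{thm:main} gives problems on which SGD succeeds although every
shallower network of subexponential width has only an exponentially small
advantage. By homogeneity, we may divide inputs and labels by the radius. The
inputs then lie in the unit ball, the step size becomes inverse polynomial, and
the iterates and classification errors do not change. In this normalization the
classes are separated by an exponentially small margin, so the label is a fine
detail in the sense of \cite{malach-shalev}. SGD nevertheless receives a large
signal. The last input coordinate is the label plus a large interference term,
and the skip connection passes this term to the output. The student can reduce
its loss only by learning to cancel it, as in adaptive noise cancelling
\cite{widrow}. Cancelling it accurately takes $k$ hidden layers.

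\subsection{Construction and proof technique}
\label{sec:construction}

Fix the parameters
\begin{equation}
  \label{eq:parameters}
  \alpha\coloneqq\frac{\beta}{8k},\qquad
  \theta\coloneqq\frac{\alpha}{216},\qquad
  \kappa\coloneqq\frac{(\theta/9)^k}{8k^2n},\qquad
  \lambda\coloneqq\frac{36d\sqrt n}{\kappa},\qquad
  R\coloneqq e^{1/\kappa}.
\end{equation}
For large $n$ we have $\lambda\leq d^3$ and $e^{8n}\leq R\leq2^{\Ocal_k(d)}$.
The argument has three steps.

\paragraph{Step 1: Sampling the teacher's preactivations.}
We first draw the preactivations $\bp=(\bp_1,\ldots,\bp_k,y)$ that the teacher
should have, and then choose the input that produces them. Write $\bp_{k+1}=y$
and define $\bx=\Psi(\bp)$ by
\begin{equation}
  \label{eq:psi}
  \bx_1=\bp_1,\qquad \bx_{j+1}=\bp_{j+1}-A_j\relu{\bp_j}\quad(j\in[k]).
\end{equation}
On this input, the recursion \eqref{eq:model} with $W=A$ returns $\bq_j=\bp_j$
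for all $j$. In particular $F_A(\bx)=y$.

The coordinates of $\bp$, which we call \emph{units}, are independent. The
output unit is $y\sim\Ycal$, and we assign it \emph{level} $k+1$. A unit in
hidden layer $j$ draws a level $\tau\in[j]$. Each value below $j$ has
probability $\alpha$, and $\tau=j$ has the remaining probability. Independently
of its level, the unit draws a uniform sign and $U\sim\Ucal([0,1])$. Its
magnitude is
\begin{equation}
  \label{eq:magnitudes}
  \begin{cases}
    (1+U)\,\lambda^jR^{2k-1} & \text{if }\tau=1,\\[2pt]
    R^{2(k-\tau)+1+U} & \text{if }\tau\geq2.
  \end{cases}
\end{equation}
We let $\Dcal_A$ be the law of $\Psi(\bp)$. Thus typical units become much
smaller from one layer to the next, but every layer also has a few units at each
of the larger scales.

\paragraph{Step 2: Removing one layer per scale.}
Reveal the units one level at a time. By \eqref{eq:psi}, an affine function of
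$\bx$ is a sum of two-piece linear functions of the units. Condition (A2)
prevents such a function from isolating a few units of a deep layer: if it
depends strongly on one of them, then it depends on many units. With
overwhelming probability, one of these is revealed at the current level, and
its contribution dwarfs that of all later levels. The sign of the affine
function is then settled. Each level therefore makes one more layer of the
competing network affine. A depth-$k$ network has no hidden layers left after
$k-1$ levels, and level $k$ fixes its output up to a tiny relative error. The
label, at level $k+1$, is still unrevealed.

\paragraph{Step 3: The expected update points toward the teacher.}
Let $L(W)$ be the squared error of the student and $G$ its stochastic gradient.
We prove that
\[
  \E\ip{G}{W-A}\geq\tfrac12L(W)
\]
throughout a ball containing the initialization, and that $L(W)$ controls the
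error in every layer. The second fact comes from the level-$1$ units, which act
as independent random gates and expose the errors of the layers below them.

For the first fact, consider a unit whose preactivation is $p$ in the teacher
and $p+r$ in the student. We need the approximation
\[
  \relu{p+r}-\relu{p}\approx\ind\{p+r>0\}\,r.
\]
The usual justification is that the two activation patterns mostly agree. That
is unavailable here, since $|p|$ is far smaller than $|r|$ for most deep units
until late in training. However, the approximation is exact when $|p|>|r|$, and
its error is at most $|p|$ in any case. It is therefore poor only when $|p|$
and $|r|$ are comparable. The log-uniform magnitudes in \eqref{eq:magnitudes}
make this rare, whatever the current size of $r$. The remaining error terms are
products of errors in different layers, and the factors $\lambda^j$ make them
negligible.

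\section{A Separation under the Uniform Distribution}
\label{sec:uniform}

The distribution $\Dcal_A$ depends on the teacher and spans exponentially many
scales of magnitude. Both features can be removed if we compare the networks at
high accuracy.

\begin{theorem}
\label{thm:uniform}
Let $c$ be as in Theorem~\ref{thm:main} and $\lambda\leq d^3$ as in
\eqref{eq:parameters}. For every $k\geq2$ and all sufficiently large $n$ there
is a step size $\eta=\eta(k,n)\geq d^{-\Ocal(k)}$ such that, for every
admissible $A$, the target $f=F_{A/\lambda}$ is $2$-Lipschitz and the following
hold.
\begin{enumerate}
  \item Run SGD on $f$ with inputs from $\Ucal([-1,1]^d)$, starting at any
  $W^{(0)}$ with $\fro{W^{(0)}}\leq d/\lambda$. With probability at least
  $1-4^{-d}$, for all $\epsilon\in(0,1)$ and all
  $t\geq d^{12k}\log(2/\epsilon)$, we have $|F_{W^{(t)}}-f|\leq\epsilon$ on
  $[-1,1]^d$.
  \item Every depth-$k$ ReLU network $N$ of width at most $e^{cn/k}$ satisfies
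  \[
    \E_{\bx\sim\Ucal([-1,1]^d)}\left[(N(\bx)-f(\bx))^2\right]
    \geq2^{-\Ocal_k(d^2)}.
  \]
\end{enumerate}
\end{theorem}

After polynomially many steps, the trained network is thus more accurate than
every shallower network of subexponential width. Here the distribution, the
target and the weights all have polynomial scale. The result avoids the barrier
of \cite{vardi-shamir} because that barrier concerns inverse-polynomial
accuracy.

\subsection{Construction and proof technique}

Dividing all weights by $\lambda$ is equivalent to stretching the $j$th input
block by $\lambda^j$, and this change of variables maps SGD to SGD. After the
stretch, the uniform distribution has the three properties of $\Dcal_A$ that
the convergence proof uses. For the lower bound, we shrink $\Dcal_A$ into the
hypercube. Its density there is at most $2^{\Ocal_k(d^2)}$, so the error bound
of Theorem~\ref{thm:main} transfers to the uniform distribution at that cost.

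\section{Conclusions and Future Work}
\label{sec:conclusions}

At every fixed depth, one more ReLU layer can make the difference between
chance accuracy at exponential width and perfect accuracy after polynomially
many SGD steps. The exponentially fine structure behind the adjacent-depth
hierarchy is therefore compatible with efficient training, and weak
approximability at a smaller depth is not a prerequisite for it.

The main open question is whether the skip connections can be dispensed with.
They do two things in our proof: they match each student unit to a teacher
unit, and they stop the student from collapsing to the zero function. A fully
connected student with all weights trained would need substitutes for both. It
would also be interesting to allow the depth to grow polynomially with $d$
while keeping the training time polynomial.

\appendix

\section{Gaussian teachers are admissible}

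\begin{lemma}[Admissibility]
\label{lem:gaussian}
Let $A_1,\ldots,A_{k-1}$ have independent $\Ncal(0,2/n)$ entries, and let
$A_k\in\{-1,1\}^{1\times n}$. Then $A$ is admissible with probability
$1-e^{-\Omega(n)}$.
\end{lemma}

\begin{proof}
We use the following bounds \cite[Theorem~II.13]{davidson-szarek}. Consider an
$a\times b$ standard Gaussian matrix with $a\geq b$, and let $u>0$. Its largest
singular value exceeds $\sqrt a+\sqrt b+u$ with probability at most
$e^{-u^2/2}$. Its smallest singular value is below $\sqrt a-\sqrt b-u$ with
probability at most $e^{-u^2/2}$. Applying these with $u=0.1\sqrt n$ to
$\sqrt{n/2}\,A_j$ and to each of its columns gives (A1).

Fix $j<k$ and put $b=\lfloor\beta n\rfloor$. Take $u=0.8\sqrt n$. A given
$(n-b)\times b$ submatrix of $A_j^\top$ has smallest singular value at least
$\sqrt2(\sqrt{0.99}-0.1-0.8)>0.1$, except with probability $e^{-0.32n}$. There
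are $\binom nb^2\leq(e/\beta)^{2\beta n}\leq e^{0.12n}$ such submatrices, so
all of them have this property except with probability $e^{-0.2n}$.

Suppose that these events hold and a unit vector $\bc$ violates (A2). Then
there are sets $I,J\subseteq[n]$ of size $b$ such that the entries of $\bc$
outside $I$, and those of $A_j^\top\bc$ outside $J$, have magnitude below
$1/n$. Let $\bc'$ equal $\bc$ on $I$ and vanish elsewhere. Then
$\norm{\bc-\bc'}\leq n^{-1/2}$, so the part of $A_j^\top\bc'$ outside $J$ has
norm at most $4n^{-1/2}$. The submatrix bound makes this norm at least
$0.1(1-n^{-1/2})$, a contradiction for large $n$.
\end{proof}

\section{Convergence of SGD}
\label{app:sgd}

Fix a teacher $A$ satisfying (A1), and let $\bp_1,\ldots,\bp_{k+1}$ be its
preactivations on the input $\bx$. For $s>0$ put $s_j\coloneqq\lambda^js$, and
let $\nu_j$ be the uniform distribution on $[-2s_j,-s_j]\cup[s_j,2s_j]$. We
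call an input distribution $\Dcal$ \emph{graded at scale $s$} if the following
holds for each $j\in[k]$. Conditionally on $\bx_1,\ldots,\bx_{j-1}$, the
entries of $\bp_j$ are independent, and each entry $z$ satisfies:
\begin{enumerate}
  \item[(G1)] $|z|\leq4s_j$;
  \item[(G2)] the law of $z$ is at least $\alpha\nu_j$ as a measure;
  \item[(G3)] $\E\left[z^2\ind\{|z|\leq u\}\right]\leq\kappa u^2$ for all
  $0\leq u\leq\kappa s_j$.
\end{enumerate}

\begin{proposition}[Linear convergence]
\label{prop:sgd}
Let $\Dcal$ be graded at scale $s$, where $1\leq s\leq R^{2k}$, and set
\[
  \Gamma\coloneqq5\sqrt{kn}\,s_k,\qquad
  \mu\coloneqq\frac{\theta^ks_1^2}{2k},\qquad
  \eta\coloneqq\frac{\mu}{3d\Gamma^4}.
\]
Run SGD on $F_A$ from any $W^{(0)}$ with $\fro{W^{(0)}}\leq d$. With
probability at least $1-4^{-d}$,
\[
  \fro{W^{(t)}-A}\leq4d\,e^{-\eta\mu t/2}\qquad\text{for all }t\geq0.
\]
On this event, $|F_{W^{(t)}}-F_A|\leq\epsilon$ on the support of $\Dcal$
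whenever $\epsilon\in(0,1)$ and $t\geq d^{12k}\log(2/\epsilon)$.
\end{proposition}

The next three lemmas concern a fixed $W$ for which $\Delta\coloneqq W-A$
satisfies $\fro{\Delta}\leq4d$. Expectations are over $\bx\sim\Dcal$. Let
$\bq_j$ be the preactivations of the student, and put
\[
  \br_j\coloneqq\bq_j-\bp_j,\qquad
  D_j\coloneqq\operatorname{diag}(\ind\{\bq_j>0\}),\qquad
  L\coloneqq\E\left[\br_{k+1}^2\right],\qquad
  G\coloneqq\br_{k+1}\nabla_WF_W(\bx).
\]
Here $\br_{k+1}=F_W(\bx)-F_A(\bx)$ is a scalar. We have $\br_1=\bzero$ and
\begin{equation}
  \label{eq:residual}
  \br_{j+1}
  =W_j\relu{\bq_j}-A_j\relu{\bp_j}
  =\Delta_j\relu{\bq_j}+A_j\bigl(\relu{\bq_j}-\relu{\bp_j}\bigr).
\end{equation}
In particular, $\br_j$ depends only on $\bx_1,\ldots,\bx_{j-1}$. By the chain
rule, $\ip{\nabla_WF_W(\bx)}{\Delta}=\dot\bq_{k+1}$, where
\begin{equation}
  \label{eq:tangent}
  \dot\bq_1=\bzero,\qquad
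  \dot\bq_{j+1}=\Delta_j\relu{\bq_j}+W_jD_j\dot\bq_j.
\end{equation}

\begin{lemma}[Pointwise bounds]
\label{lem:pointwise}
On the support of $\Dcal$, for all $j\in[k]$,
\[
  \norm{\br_j}\leq\kappa s_j,\qquad
  \norm{\dot\bq_j}\leq\kappa s_j,\qquad
  \norm{\bq_j}\leq5\sqrt n\,s_j.
\]
Moreover, $\fro{\nabla_WF_W(\bx)}\leq\Gamma$ and
$|\br_{k+1}|\leq\Gamma\fro{\Delta}$.
\end{lemma}

\begin{proof}
The bound on $\bq_j$ follows from (G1) and the bound on $\br_j$. The first two
bounds are trivial for $j=1$. Suppose they hold for some $j<k$. By
\eqref{eq:residual} and \eqref{eq:tangent}, both $\norm{\br_{j+1}}$ and
$\norm{\dot\bq_{j+1}}$ are at most
\[
  4d\cdot5\sqrt n\,s_j+(4d+3)s_j\leq36d\sqrt n\,s_j=\kappa s_{j+1}.
\]
This completes the induction.

Every $W_i$ and $A_i$ has operator norm at most $4d+3\sqrt n\leq\lambda$. Hence
\[
  \fro{\nabla_{W_j}F_W(\bx)}
  \leq\norm{\bq_j}\prod_{i>j}\norm{W_i}\leq5\sqrt n\,s_k,
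\]
which gives the gradient bound. Unrolling \eqref{eq:residual} gives
\[
  |\br_{k+1}|
  \leq\sum_{j=1}^k\fro{\Delta_j}\norm{\bq_j}\prod_{i>j}\norm{A_i}
  \leq5\sqrt n\,s_k\sum_{j=1}^k\fro{\Delta_j}
  \leq\Gamma\fro{\Delta}.\qedhere
\]
\end{proof}

\begin{lemma}[The loss controls every layer]
\label{lem:coercive}
For $j\in[k]$ let $Q_j\coloneqq s_j^2\fro{\Delta_j}^2+\E\norm{\br_j}^2$. Then
$L\geq\theta^kQ_j$.
\end{lemma}

\begin{proof}
Condition on $\bx_1,\ldots,\bx_{j-1}$, which fixes $\br_j=(r_1,\ldots,r_n)$.
Let $\ba_\ell$ and $\bdelta_\ell$ be the $\ell$th columns of $A_j$ and
$\Delta_j$. By \eqref{eq:residual},
\[
  \br_{j+1}=\sum_{\ell=1}^n\phi_\ell(p_{j,\ell}),
  \qquad
  \phi_\ell(z)\coloneqq(\ba_\ell+\bdelta_\ell)\relu{z+r_\ell}-\ba_\ell\relu{z},
\]
and the summands are independent. Lemma~\ref{lem:pointwise} gives
$|r_\ell|\leq s_j/2$. Thus $\phi_\ell$ vanishes on $[-2s_j,-s_j]$ and equals
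$(z+r_\ell)\bdelta_\ell+r_\ell\ba_\ell$ on $[s_j,2s_j]$. Its mean on the second
interval is $\bh=(\frac32s_j+r_\ell)\bdelta_\ell+r_\ell\ba_\ell$. By the law of
total variance,
\[
  \Var_{\nu_j}(\phi_\ell)
  =\frac{s_j^2\norm{\bdelta_\ell}^2}{24}+\frac{\norm{\bh}^2}{4}.
\]
Since $\norm{\ba_\ell}\geq1$, we have
$|r_\ell|\leq\norm{\bh}+2s_j\norm{\bdelta_\ell}$, and therefore
\[
  r_\ell^2+s_j^2\norm{\bdelta_\ell}^2
  \leq2\norm{\bh}^2+9s_j^2\norm{\bdelta_\ell}^2
  \leq216\Var_{\nu_j}(\phi_\ell).
\]
The variance is the least mean squared distance to a constant, so (G2) implies
$\Var(\phi_\ell(p_{j,\ell}))\geq\alpha\Var_{\nu_j}(\phi_\ell)$. Summing the
variances of the independent terms and then removing the conditioning gives
\[
  \E\norm{\br_{j+1}}^2\geq\frac{\alpha}{216}\,Q_j=\theta Q_j.
\]
The left side is at most $Q_{j+1}$ when $j<k$, and equals $L$ when $j=k$. Hence
$L\geq\theta^{k-j+1}Q_j\geq\theta^kQ_j$.
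\end{proof}

\begin{lemma}[One-point convexity]
\label{lem:onepoint}
We have $\E\ip{G}{\Delta}\geq L/2\geq\mu\fro{\Delta}^2$.
\end{lemma}

\begin{proof}
Put $\bxi_j\coloneqq D_j\bp_j-\relu{\bp_j}$. Since $\relu{\bq_j}=D_j\bq_j$,
\[
  \relu{\bq_j}-\relu{\bp_j}=D_j\br_j+\bxi_j.
\]
An entry of $\bxi_j$ is nonzero only if exactly one of $p_{j,\ell}$ and
$q_{j,\ell}$ is positive. Consequently,
\[
  |\xi_{j,\ell}|\leq|p_{j,\ell}|\,\ind\{|p_{j,\ell}|\leq|r_{j,\ell}|\}.
\]
The number $|r_{j,\ell}|$ is determined by $\bx_1,\ldots,\bx_{j-1}$ and is at
most $\kappa s_j$. We may therefore apply (G3), which gives
\begin{equation}
  \label{eq:flips}
  \E\norm{\bxi_j}^2\leq\kappa\E\norm{\br_j}^2.
\end{equation}

Let $\bv_j\coloneqq\dot\bq_j-\br_j$. Subtracting \eqref{eq:residual} from
\eqref{eq:tangent} yields
\[
  \bv_1=\bzero,\qquad
  \bv_{j+1}=A_jD_j\bv_j+\Delta_jD_j\dot\bq_j-A_j\bxi_j.
\]
By (A1), $\prod_{i=j}^k\norm{A_i}\leq3^k\sqrt n$ for every $j$. Unrolling the
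recursion and using $\norm{\dot\bq_j}\leq\kappa s_j$, we obtain
\[
  |\bv_{k+1}|
  \leq3^k\sqrt n\sum_{j=1}^k\bigl(\kappa s_j\fro{\Delta_j}+\norm{\bxi_j}\bigr).
\]
Now apply the Cauchy--Schwarz inequality, \eqref{eq:flips},
Lemma~\ref{lem:coercive} and the definition of $\kappa$:
\[
  \E\left[\bv_{k+1}^2\right]
  \leq2k\,9^kn\,\kappa\sum_{j=1}^kQ_j
  \leq2k^2(9/\theta)^kn\,\kappa L
  =\frac L4.
\]
It follows that
\[
  \E\ip{G}{\Delta}
  =\E\left[\br_{k+1}\dot\bq_{k+1}\right]
  =L+\E\left[\br_{k+1}\bv_{k+1}\right]
  \geq L-\sqrt{L\cdot L/4}=\frac L2.
\]
Finally, summing Lemma~\ref{lem:coercive} over $j$ gives
$kL\geq\theta^ks_1^2\fro{\Delta}^2$, which is the second inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Consider one step from a point with $0<\fro{\Delta}\leq4d$, and let
$Y\coloneqq\ip{G}{\Delta}/\fro{\Delta}^2$. Lemma~\ref{lem:pointwise} gives
$\fro{G}\leq\Gamma^2\fro{\Delta}$, so $|Y|\leq\Gamma^2$ and
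\[
  \fro{\Delta-\eta G}^2
  \leq\fro{\Delta}^2\exp\bigl(-2\eta Y+\eta^2\Gamma^4\bigr).
\]
Lemma~\ref{lem:onepoint} gives $\E Y\geq\mu$. By Hoeffding's lemma and the
choice of $\eta$,
\[
  \E\fro{\Delta-\eta G}^{2d}
  \leq\fro{\Delta}^{2d}
  \exp\bigl(-2d\eta\mu+2d^2\eta^2\Gamma^4+d\eta^2\Gamma^4\bigr)
  \leq\fro{\Delta}^{2d}e^{-d\eta\mu}.
\]
The same inequality holds when $\Delta=0$, because then $G=0$. Hence the
process
\[
  Z_t\coloneqq\left(\fro{W^{(t)}-A}\,e^{\eta\mu t/2}\right)^{2d},
\]
stopped when $\fro{W^{(t)}-A}$ first exceeds $4d$, is a nonnegative
supermartingale. Since $\fro{A}\leq3\sqrt d\leq d$, we have $Z_0\leq(2d)^{2d}$.
By the maximal inequality for nonnegative supermartingales, the stopped process
stays below $(4d)^{2d}$ with probability at least $1-4^{-d}$. On that event it
is never stopped, which proves the first claim.

On the same event, Lemma~\ref{lem:pointwise} bounds the error on the support by
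$4d\Gamma e^{-\eta\mu t/2}$. For large $n$,
\[
  \frac{\Gamma^2}{\mu}=50k^2n\,\theta^{-k}\lambda^{2k-2}\leq d^{6k-4},
  \qquad
  \frac1{\eta\mu}=3d\left(\frac{\Gamma^2}{\mu}\right)^2\leq d^{12k-6},
  \qquad
  \log(4d\Gamma)\leq d^2.
\]
The error is therefore at most $\epsilon$ once $t\geq d^{12k}\log(2/\epsilon)$.
\end{proof}

\begin{remark}[One step size per layer]
\label{rem:fast}
Put $K=25k\,9^kn^2$ and update $W_j$ with step size $1/(2Ks_j^2)$. At the start
and after each step, project $W_j$ in Frobenius distance onto the operator-norm
ball of radius $3$, or of radius $3\sqrt n$ for $j=k$. These convex sets
contain the teacher and keep $\fro{\Delta}\leq4d$. Let
$V=\sum_js_j^2\fro{\Delta_j}^2$. The last two displays in the proof of
Lemma~\ref{lem:pointwise} now give
$\sum_js_j^{-2}\fro{\nabla_{W_j}F_W}^2\leq K$ and $\br_{k+1}^2\leq KV$. By
Lemmas~\ref{lem:onepoint} and~\ref{lem:coercive}, the value $V'$ after one step
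satisfies
\[
  \E V'\leq V-\frac{L}{2K}+\frac{L}{4K}
  \leq\left(1-\frac{\theta^k}{4kK}\right)V.
\]
Initially $V\leq2^{\Ocal_k(d)}$. Hence the expected squared error is at most
$\epsilon$ after $\Ocal_k\bigl(d^2(d+\log(1/\epsilon))\bigr)$ steps.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}

Let $\bp$ be drawn as in Section~\ref{sec:construction}. For $i\in[k]$ put
$\rho_i\coloneqq R^{2(k-i)}$. We use two consequences of \eqref{eq:magnitudes}.
\begin{enumerate}
  \item[(M1)] Every unit of level greater than $i$, including the output unit,
  has magnitude at most $\rho_i$.
  \item[(M2)] Given that a unit has level $i$, its magnitude has density at
  most $1/(R\rho_i)$.
\end{enumerate}
For (M2), note that when $i\geq2$ the density at $u$ is $1/(u\log R)$ on
$[R\rho_i,R^2\rho_i]$. When $i=1$, the magnitude is uniform on an interval of
length at least $R\rho_1$.

We expose $\bp$ in $k$ rounds. Round $i$ reveals which units have level $i$,
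together with their values. Let $\Fcal_i$ be the information available after
round $i$, and call a unit \emph{open} as long as it is unrevealed. Given
$\Fcal_i$, the open units are independent, and each has its original law
conditioned on having level greater than $i$. All of them lie in layers above
$i$.

Let $\bp^{(i)}$ be $\bp$ with the units that are open after round $i$ set to
zero. Let $C_i$ be the set of vectors that agree with $\bp$ on the revealed
units and have magnitude at most $\rho_i$ on the open ones, and put $C_0=\R^d$.
Both $\bp^{(i)}$ and $C_i$ are determined by $\Fcal_i$. By (M1),
\[
  \bp\in C_k\subseteq C_{k-1}\subseteq\cdots\subseteq C_0.
\]

Finally, let $\Gcal_i$ be the event that, after round $i$, each hidden layer
$j>i$ has at most $\beta n/4$ revealed units. The number of units in layer $j$
with level below $j$ is binomial with mean at most $k\alpha n=\beta n/8$. By
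Hoeffding's inequality,
\begin{equation}
  \label{eq:good}
  \Prob\left[\Gcal_0\cap\cdots\cap\Gcal_{k-1}\right]\geq1-ke^{-\beta^2n/32}.
\end{equation}

\begin{lemma}[One round settles an affine function]
\label{lem:round}
Let $i\in[k]$, fix an outcome of $\Fcal_{i-1}$ on which $\Gcal_{i-1}$ holds,
and let $g:\R^d\to\R$ be affine. Except with conditional probability
\[
  \delta\coloneqq e^{-\alpha\beta n/4}+\frac{48nd}{\sqrt R},
\]
we have
\begin{equation}
  \label{eq:settled}
  \bigl|g(\Psi(\bp'))-g(\Psi(\bp^{(i)}))\bigr|
  \leq\frac{\bigl|g(\Psi(\bp^{(i)}))\bigr|}{\sqrt R}
  \qquad\text{for all }\bp'\in C_i.
\end{equation}
\end{lemma}

\begin{proof}
In this proof, ``open'' means open after round $i-1$. Write
$g(\bx)=g(\bzero)+\sum_{j=1}^{k+1}\ip{\bc_j}{\bx_j}$. By \eqref{eq:psi},
\[
  g(\Psi(\bp))
  =g(\bzero)+\sum_{j=1}^{k+1}\ip{\bc_j}{\bp_j}
  -\sum_{j=1}^k\ip{A_j^\top\bc_{j+1}}{\relu{\bp_j}}.
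\]
This is a sum of functions of single units. The function of the hidden unit
$(j,\ell)$ has slope $c_{j,\ell}$ on the negative axis and slope
$c_{j,\ell}-(A_j^\top\bc_{j+1})_\ell$ on the positive axis. Columns of the
teacher have norm at most $3$, so the two slopes differ by at most
$3\norm{\bc_{j+1}}$. Define
\[
  M_0\coloneqq\max\{|c_{i,\ell}|:(i,\ell)\text{ is open}\},\qquad
  M_1\coloneqq\max_{j>i}\norm{\bc_j},\qquad
  M\coloneqq\max\{M_0,6M_1\}.
\]
All slopes of open units have magnitude at most $2M$. The left side of
\eqref{eq:settled} is therefore at most $2Md\rho_i$. If $M=0$ we are done, so
assume $M>0$.

Call an open hidden unit \emph{useful} if it has level $i$ and the slope on the
side selected by its sign has magnitude at least $M/(12n)$. We claim that a
useful unit exists except with probability $e^{-\alpha\beta n/4}$.

Suppose first that $M=M_0$. The unit attaining $M_0$ has both slopes of
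magnitude at least $M-3M_1\geq M/2$. It is an open unit of layer $i$, so its
level is $i$. Hence it is useful.

Otherwise, $\norm{\bc_{j+1}}=M/6$ for some $j$ with $i\leq j\leq k$. If $j<k$,
then by (A2) at least $\beta n$ entries of $(\bc_{j+1},A_j^\top\bc_{j+1})$ have
magnitude at least $M/(6n)$. If $j=k$, then by (A1) all $n$ entries of
$A_k^\top\bc_{k+1}$ do. Each such entry is either a slope of a hidden unit in
layer $j+1$ or the difference of the two slopes of a hidden unit in layer $j$.
Thus at least $\beta n$ hidden units in these two layers have a slope of
magnitude at least $M/(12n)$. By $\Gcal_{i-1}$, at least $\beta n/2$ of them
are open. These are useful independently, each with probability at least
$\alpha/2$. The claim follows from
$(1-\alpha/2)^{\beta n/2}\leq e^{-\alpha\beta n/4}$.

Now condition on all levels and signs, assume that a useful unit exists, and
choose one. Condition also on all other magnitudes. Then $g(\Psi(\bp^{(i)}))$
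is an affine function of the remaining magnitude, with slope at least $M/(12n)$
in absolute value. By (M2), its density is at most $12n/(MR\rho_i)$. Therefore
\[
  \Prob\left[\bigl|g(\Psi(\bp^{(i)}))\bigr|<2Md\rho_i\sqrt R\right]
  \leq\frac{48nd}{\sqrt R}.
\]
Outside this event, \eqref{eq:settled} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $s=R^{2k-1}$ and $s_j=\lambda^js$. By construction, $F_A(\bx)=y\sim\Ycal$.
Every unit has magnitude at most $2s_k$, so \eqref{eq:psi} gives
\begin{equation}
  \label{eq:radius}
  \norm{\bx}\leq(1+3\sqrt n)\norm{\bp}\leq B,
  \qquad\text{where }B\coloneqq8d\lambda^kR^{2k-1}=2^{\Ocal_k(d)}.
\end{equation}

\emph{Part 1.} We check that $\Dcal_A$ is graded at scale $s$. The blocks
$\bx_1,\ldots,\bx_{j-1}$ are functions of $\bp_1,\ldots,\bp_{j-1}$, so
conditioning on them does not change the product law of $\bp_j$. Condition (G1)
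is immediate from \eqref{eq:magnitudes}. A unit of layer $j$ has level $1$ with
probability at least $\alpha$, and then has law $\nu_j$. This gives (G2). For
(G3), let $u\leq\kappa s_j$. Level $1$ contributes nothing, because its
magnitudes are at least $s_j$. At any other level, the magnitude has density at
most $1/(z\log R)$ at $z$, and
\[
  \int_0^u\frac{z^2}{z\log R}\,dz=\frac{\kappa u^2}{2}.
\]
Part~1 now follows from Proposition~\ref{prop:sgd}, whose step size depends
only on $k$ and $n$.

\emph{Part 2.} Let $N$ have depth $k$ and width $m\geq1$, and regard its output
as the single preactivation of layer $k$. We define inductively what it means
for round $i$ to \emph{succeed}, while maintaining the following invariant. If
rounds $1,\ldots,i-1$ succeed, then on $\Psi(C_{i-1})$ the preactivations of
layer $i$ of $N$ agree with affine functions determined by $\Fcal_{i-1}$. This
is trivial for $i=1$.

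Round $i$ succeeds if the earlier rounds do and \eqref{eq:settled} holds for
each of these affine functions $g$. This event is determined by $\Fcal_i$. When
it occurs, each $g$ has the sign of $g(\Psi(\bp^{(i)}))$ throughout
$\Psi(C_i)$. On that set, $\relu{g}$ is therefore equal to $g$ or to $0$, and
$\Fcal_i$ determines which. For $i<k$ this proves the invariant for layer
$i+1$.

Let $\pi$ be the probability that round $k$ does not succeed. By
\eqref{eq:good}, Lemma~\ref{lem:round} and a union bound,
\[
  \pi\leq ke^{-\beta^2n/32}+km\delta.
\]
Take $c\coloneqq\beta^2/96$, so that $\alpha\beta/4=3c/k$. If $m\leq e^{cn/k}$
and $n$ is large, then $R\geq e^{8n}$ implies
\begin{equation}
  \label{eq:failure}
  \pi+\frac1R\leq e^{-cn/k}.
\end{equation}

After round $k$, only the output unit $y$ is open, and it is independent of
$\Fcal_k$. The set $C_k$ is the segment on which $y$ ranges over $[-1,1]$, and
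$\Psi$ is affine on it. If round $k$ succeeds, then
\[
  N(\bx)=a+by\qquad\text{with}\qquad|b|\leq\frac{|a|}{\sqrt R},
\]
where $a$ and $b$ are determined by $\Fcal_k$. In this case $N(\bx)$ has the
sign of $a$. Since $y$ is symmetric, the conditional probability that
$N(\bx)y>0$ is at most $1/2$. Moreover, $\E y=0$ and $\E y^2\leq1$, so
\[
  \E\left[(N(\bx)-y)^2\,\middle|\,\Fcal_k\right]
  =a^2+(1-b)^2\E y^2
  \geq\bigl(Rb^2+(1-b)^2\bigr)\E y^2
  \geq\frac{R}{R+1}\E y^2.
\]
Averaging over $\Fcal_k$ gives
\[
  \Prob\left[N(\bx)y>0\right]\leq\frac12+\pi,
  \qquad
  \E\left[(N(\bx)-y)^2\right]\geq\left(1-\pi-\frac1R\right)\E y^2.
\]
Together with \eqref{eq:failure}, these are the two claimed bounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Each matrix $A_j/\lambda$ has norm at most $3\sqrt n/\lambda\leq1/2$. By
\eqref{eq:model}, the Lipschitz constant of $f$ is at most
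$\sum_{i\geq0}2^{-i}=2$.

Let $S$ be the linear map that multiplies the $j$th block of the input by
$3\lambda^j$, for $j\in[k+1]$. Induction on \eqref{eq:model} shows that, for
all $W$ and $\bx$,
\begin{equation}
  \label{eq:rescaling}
  F_W(S\bx)=3\lambda^{k+1}F_{W/\lambda}(\bx).
\end{equation}
Suppose $W^{(t)}$ is the SGD trajectory for the target $F_A$, the inputs
$S\bx^{(t)}$ and the step size $\eta$. By \eqref{eq:rescaling},
$W^{(t)}/\lambda$ is the SGD trajectory for the target $f$, the inputs
$\bx^{(t)}$ and the step size $9\lambda^{2k}\eta$.

\emph{Part 1.} We check that the law of $S\bx$, for
$\bx\sim\Ucal([-1,1]^d)$, is graded at scale $1$, so that $s_j=\lambda^j$.
Conditionally on the earlier blocks, the entries of $\bp_j$ are independent and
uniform on intervals of length $6s_j$. For $j=1$ these intervals are centered
at $0$. For $j>1$, their centers are the entries of
$A_{j-1}\relu{\bp_{j-1}}$. By (G1) for layer $j-1$, these have magnitude at
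most $12\sqrt n\,s_{j-1}\leq s_j$. Thus (G1) holds for layer $j$ by induction.
Each interval contains $[-2s_j,2s_j]$, so the law of each entry is at least
$\nu_j/3$, which gives (G2). Finally, for $u\leq\kappa s_j$,
\[
  \E\left[z^2\ind\{|z|\leq u\}\right]=\frac{u^3}{9s_j}\leq\kappa u^2,
\]
which is (G3). Part~1 follows from Proposition~\ref{prop:sgd} and
\eqref{eq:rescaling}. The resulting step size depends only on $k$ and $n$ and
is at least $d^{-\Ocal(k)}$.

\emph{Part 2.} Take $\Ycal=\Ucal([-1,1])$ in Theorem~\ref{thm:main}. By (M2),
the law of $\bp$ has density at most $1$. The map $\Psi$ is a composition of
shears, each of which shifts one block by a function of another, so it is a
bijection that preserves Lebesgue measure. Hence $\Dcal_A$ also has density at
most $1$. By \eqref{eq:radius}, if $\bx\sim\Dcal_A$, then $\bx/B$ lies in
$[-1,1]^d$ and has density at most $B^d$.

Given $N$, define $N'(\bz)\coloneqq3\lambda^{k+1}N(S^{-1}\bz)$. The network
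$\bx\mapsto BN'(\bx/B)$ has the same depth and width as $N$. The homogeneity of
$F_A$ and Theorem~\ref{thm:main} give
\[
  \int_{[-1,1]^d}\bigl(N'(\bz)-F_A(\bz)\bigr)^2\,d\bz
  \geq B^{-d-2}\E_{\bx\sim\Dcal_A}
  \left[\bigl(BN'(\bx/B)-F_A(\bx)\bigr)^2\right]
  \geq\frac{B^{-d-2}}4.
\]
The box $S([-1,1]^d)$ contains $[-1,1]^d$ and has volume at most
$(6\lambda^{k+1})^d$. By \eqref{eq:rescaling},
\[
  \E_{\bx\sim\Ucal([-1,1]^d)}\left[(N(\bx)-f(\bx))^2\right]
  \geq\frac{1}{(3\lambda^{k+1})^2(6\lambda^{k+1})^d}\cdot\frac{B^{-d-2}}4
  =2^{-\Ocal_k(d^2)}.\qedhere
\]
\end{proof}

\end{document}
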